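\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp delay and adjoint mismatch thresholds for primal-dual dynamical systems with implicit Hessian damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much gradient delay and adjoint mismatch an inertial primal-dual system with implicit Hessian damping $\gamma+\beta_0/t$ and unit time scaling can tolerate. We minimize a convex function with $L$-Lipschitz gradient subject to $Ax=b$. The gradient is delayed according to a fixed distribution on $[0,\tau]$, and $A^*$ is replaced by an operator $B$ with values in $(\ker A)^\perp$. We give an explicit number $L_*$ and an explicit region of the complex plane with the following property. If $L<L_*$ and the spectrum of $BA$ on $(\ker A)^\perp$ lies in the region (which forces $A$ to have closed range), then the objective residual and the feasibility violation are $o(1/t^2)$. The primal trajectory converges weakly, and with a Tikhonov term it converges strongly to the minimum norm solution. Apart from the boundary cases, both conditions are sharp: the first when $\ker A\ne\{0\}$, the second when $A$ has finite rank. Without Hessian damping, arbitrarily small delays or mismatches can cause divergence. As an application, for $\gamma>0$ and $\tau=0$ the accelerated rate holds for consensus optimization on every strongly connected weight-balanced digraph, with no parameter depending on the graph.
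\end{abstract}

\noindent\textbf{Keywords:} Linearly constrained convex optimization; Implicit Hessian damping; Delayed gradients; Unmatched adjoint; Directed networks; Sharp thresholds

\section{Introduction}

\subsection{Problem statement}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
where $A:\mathcal X\to\mathcal Y$ is a bounded linear operator between real Hilbert spaces, and $f$ is convex with $L$-Lipschitz gradient, $L>0$. The solution set $\mathcal S$ is assumed to be nonempty, and $f^*$ denotes the optimal value.

An inertial primal-dual system for \eqref{prob} is driven by the force $\nabla f+A^*\lambda$. Either term may be unavailable in this exact form. The gradient takes time to compute, so it arrives late. The adjoint may be replaced by a cheaper operator $B$. On a directed network, applying it would mean sending messages against the direction of the links. We ask when the accelerated rate survives these two defects.

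Throughout, $\N:=(\ker A)^\perp$, the operator $B:\mathcal Y\to\N$ is linear and bounded, and
\[
K:=BA|_{\N}:\N\to\N .
\]
Spectra are those of the complexified operators. We do not assume that $B$ is close to $A^*$, or that $K$ is normal or monotone.

The restriction on the range of $B$ ensures that $\nabla f(x)+B\lambda=0$ and $Ax=b$ imply $x\in\mathcal S$. It is needed for this purpose. If $B\lambda\notin\N$, $x_0$ is feasible and $f=\frac12\|\cdot-x_0+B\lambda\|^2$, then $(x_0,\lambda)$ solves these equations although $x_0\notin\mathcal S$.

\subsection{Related works}
Su et al.\ \cite{SBC} modelled Nesterov's method by
\[
(\mathrm{AVD}_\alpha)\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))=0 .
\]
For $\alpha>3$ its trajectories converge weakly, and the values converge at the rate $o(1/t^2)$ \cite{ACPR,May}. Primal-dual versions for \eqref{prob} were developed by Zeng et al.\ \cite{ZLC} and by Bo\c t and Nguyen \cite{BN}. He et al.\ \cite{HHXF} recently proved $o(1/t^2)$ rates and trajectory convergence in finite dimension without a Lipschitz gradient. Li and Xiao \cite{LX1,LX2} obtained fast rates together with strong convergence of the whole trajectory for Tikhonov regularized systems.

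\subsubsection{The role of the Hessian damping}
Attouch et al.\ \cite{APR} added a multiple of $\nabla^2f(x)\dot x$ to $(\mathrm{AVD}_\alpha)$ to reduce oscillations. Alecsa et al.\ \cite{ALP} obtained a similar effect implicitly, by evaluating the gradient at $x+(\gamma+\beta_0/t)\dot x$. Our starting point is the paper of Li, He and Xiao \cite{LHX}, which carries this idea over to \eqref{prob}. Later developments include \cite{LXHZ,SGHT,WP}.

The rates proved in \cite{LHX} are the same with and without Hessian damping, and the stabilizing effect is shown there by experiments. It is therefore natural to ask for an exact measure of the stability that the damping provides. Perturbation results such as \cite{AFK} treat errors whose decay is assumed in advance. The errors caused by a delay or a wrong adjoint are generated by the trajectory itself, and they can grow with it.

\subsubsection{Delayed gradients and unmatched adjoints}
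Fang et al.\ \cite{FHL} used extrapolation to compensate for delays in accelerated algorithms, under sufficient conditions on the step size. Adjoint mismatch has been studied for linear iterations by Elfving and Hansen \cite{EH}, and for the Chambolle--Pock method under strong convexity by Lorenz and Schneppe \cite{LS}. Ochoa et al.\ \cite{OAP} showed that non-conservative forces can destabilize $(\mathrm{AVD}_\alpha)$.

On directed graphs, Gharesifard and Cort\'es \cite{GC} showed that the usual saddle point flow can fail, and they restored convergence with a suitably tuned gain. Song et al.\ \cite{SSPY} obtained accelerated discrete methods whose step sizes depend on the graph. For linear second-order consensus with constant coefficients, Yu et al.\ \cite{YCC} found exact conditions on the spectrum and on the delay. We know of no exact threshold of either kind for an accelerated system with a general convex objective.

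\subsection{Main contributions}
We consider the system of \cite{LHX} with unit time scaling and $\alpha>3$, with a delayed gradient, and with $B$ in place of $A^*$; see \eqref{sys}. Its extrapolation parameter is $\theta\in(0,\frac12)$. Define
\begin{equation}\label{Lstar}
L_*:=\begin{cases}
+\infty,&\tau=0,\\
\omega_*^2\cos(\omega_*\tau),&0<\tau<\gamma,\\
0,&\tau>0,\ \gamma\le\tau,
\end{cases}
\end{equation}
where $\omega_*$ is the unique root of $\tan(\omega\tau)=\gamma\omega$ in $(0,\frac{\pi}{2\tau})$. For $\sigma\in\mathbb C$ define
\begin{equation}\label{Delta}
\Delta(\sigma):=\begin{cases}
\re\sigma,&\gamma>0,\\
\theta^2\beta_0^2|\sigma|^2\re\sigma-(\im\sigma)^2,&\gamma=0.
\end{cases}
\end{equation}
\begin{itemize}
\item[(a)] Suppose that $L<L_*$ and that $\Delta>0$ on the spectrum of $K$. Then, for every fixed delay distribution on $[0,\tau]$, the objective residual and the feasibility violation are $o(1/t^2)$, and the primal trajectory converges weakly. With a Tikhonov term $(c/t^2)x$, it converges strongly to the minimum norm solution and the rates are unchanged (Theorem \ref{thm:main}). Neither strong convexity nor second derivatives are needed.

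\item[(b)] Both thresholds are sharp. If $L>L_*$ and $\ker A\neq\{0\}$, a quadratic objective with constant delay $\tau$ has exponentially divergent trajectories for all large initial times (Theorem \ref{thm:delay}). If $A$ has finite rank, $\tau=0$, and $\Delta<0$ at an eigenvalue of $K$, then \emph{every} objective in our class has trajectories whose feasibility violation exceeds $e^{\delta t^2}$ at arbitrarily large times, for some $\delta>0$ (Theorem \ref{thm:mismatch}). The equality cases are not decided here.

\item[(c)] For $\gamma>0$ and $L<L_*$ we obtain an $o(1/t^2)$ distributed flow on every strongly connected digraph, with parameters independent of the graph (Corollary \ref{cor:graph}). It minimizes the average of the local objectives if the graph is weight-balanced, and a weighted average otherwise.
\end{itemize}
Without Hessian damping, $L_*=0$ for every $\tau>0$, and $\Delta<0$ at every non-real point. The damping thus turns two zero stability margins into positive and exactly known ones.

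Formulas \eqref{Lstar} and \eqref{Delta} are classical stability boundaries of linear autonomous equations; compare \cite{YCC}. What is new is that they govern the accelerated system on the whole class of smooth convex functions. The proof uses a separation of time scales as in high-gain control \cite{KKO}, a multiplier of Zames--Falb type \cite{ZF,LRP}, a predictor variable in the spirit of Artstein \cite{Art}, and a modification of the energy of \cite{LHX}.

\subsection{Organization}
Section \ref{sec:conv} introduces the system and proves convergence. Section \ref{sec:sharp} proves sharpness. Section \ref{sec:ex} evaluates the thresholds in examples, and Section \ref{sec:concl} concludes. Well-posedness and auxiliary results are in the appendices.

\section{Primal-dual dynamical system with delayed gradient and unmatched adjoint}\label{sec:conv}

Let $\nu$ be a Borel probability measure on $[0,\tau]$, and write $\D\varphi(t):=\int\varphi(t-s)\,d\nu(s)$. For $t\ge t_0>\tau$ we consider
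\begin{equation}\label{sys}
\begin{cases}
\ddot x+\dfrac\alpha t\dot x+\D[\nabla f(\hat x)]+B\big(\bar\lambda+\rho(A\hat x-b)\big)+\dfrac c{t^2}x=0,\\[2mm]
\ddot\lambda+\dfrac\alpha t\dot\lambda-\big(A(\hat x+\theta t\dot{\hat x})-b\big)=0,
\end{cases}
\end{equation}
where
\[
\hat x=x+\beta(t)\dot x,\qquad \bar\lambda=\lambda+\theta t\dot\lambda,\qquad \beta(t)=\gamma+\frac{\beta_0}t .
\]
We always assume that $\alpha>3$, $0<\theta<\frac12$, $\rho\ge0$ and $c\ge0$. As in \cite{ALP,LHX}, either $\gamma>0$ and $\beta_0\in\mathbb R$, or $\gamma=0$ and $\beta_0\ge0$. Two comments explain the model.

\textbf{(a)} Take $\tau=0$, $B=A^*$ and $\theta=\frac3{2\alpha}$. In $\dot{\hat x}=(1+\dot\beta)\dot x+\beta\ddot x$, eliminate $\ddot x$ by the first equation. The result is exactly the system of \cite{LHX} with unit time scaling and Tikhonov coefficient $c/t^2$.

\textbf{(b)} The Dirac measure at $\tau$ gives the constant delay $\nabla f(\hat x(t-\tau))$. A general $\nu$ mixes gradients of different ages.

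Global solutions exist and are unique (Appendix \ref{app:wp}). We work under the following assumption.

\medskip
\noindent\textbf{Assumption 2.1}: (i) $\Delta(\sigma)>0$ for every $\sigma$ in the spectrum of $K$; (ii) $L<L_*$.
\medskip

Part (i) makes $K$ invertible. Hence $A$ is bounded below on $\N$ and has closed range.

Fix $x^*\in\mathcal S$. If $c>0$, take it to be the element of minimum norm. Let $P$ and $Q$ be the orthogonal projections onto $\ker A$ and $\N$, and note that $\nabla f(x^*)\in\N$. Put
\[
\phi(\xi):=f(x^*+\xi)-f^*-\ip{\nabla f(x^*)}{\xi},\qquad F:=\phi|_{\ker A}.
\]
Both functions are convex and nonnegative, vanish at $0$, and have $L$-Lipschitz gradients. We use the following standard inequalities \cite[Theorem 2.1.5]{Nes}, which hold for $F$ as well as for $\phi$:
\begin{align}
&\phi(\xi')\ge\phi(\xi)+\ip{\nabla\phi(\xi)}{\xi'-\xi}+\tfrac1{2L}\|\nabla\phi(\xi')-\nabla\phi(\xi)\|^2,\label{interp}\\
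&\|\nabla\phi(\xi)\|^2\le2L\phi(\xi),\qquad \phi(\xi')\le2\phi(\xi)+L\|\xi'-\xi\|^2.\label{smooth}
\end{align}
Along a solution of \eqref{sys}, define
\begin{align*}
&z=P(x-x^*),&&y=z+\beta\dot z,&&g=\nabla F(y),\\
&u=Q(x-x^*),&&w=u+\beta\dot u,&&p=B\lambda+\nabla f(x^*),\qquad q=p+\theta t\dot p .
\end{align*}
Then $\hat x-x^*=y+w$. The part of \eqref{sys} tangent to the constraint is
\begin{equation}\label{tang}
\ddot z+\frac\alpha t\dot z+\D g=d,\qquad d:=e-\frac c{t^2}(z+Px^*),\qquad \|e(t)\|\le L\max_{[t-\tau,t]}\|w\|,
\end{equation}
where $e:=P\D[\nabla\phi(y)-\nabla\phi(y+w)]$. The normal part is
\begin{equation}\label{normal}
\ddot u+\frac\alpha t\dot u+q+n=0,\qquad \ddot p+\frac\alpha t\dot p=K(w+\theta t\dot w),
\end{equation}
where $n:=Q\D[\nabla\phi(y+w)]+\rho Kw+ct^{-2}(u+Qx^*)$.

Set $\kappa:=1/\theta>2$, and fix $\mu\in(0,1]$ with $\mu<\kappa-2$. The letter $C$ denotes constants that may depend on the data and on the trajectory, but not on $t$.

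\subsection{The normal component}

\begin{lemma}\label{lem:normal}
Suppose that Assumption 2.1(i) holds, and let $\Gamma(t):=\max_{t_0\le s\le t}s\sqrt{F(y(s))}$. Then, for all $t\ge t_0$,
\[
t^\mu\big(\|p\|+\|q\|+t^2\|u\|+t^2\|w\|+t\|\dot u\|\big)\le C\,(1+\Gamma(t)).
\]
\end{lemma}

\begin{proof}
Let $\eta:=\theta^2t^2Kw-q$ and $\zeta:=(p,\eta)$. We have $t\dot p=\kappa(q-p)$, and \eqref{normal} gives
\[
t\dot q=(\kappa+1-\alpha)(q-p)+\theta t^2Kw+\theta^2t^3K\dot w .
\]
The term $\dot w$ therefore cancels in $\dot\eta$, and
\begin{equation}\label{slow}
t\dot\zeta=\Lambda\zeta+\mathbf k\,q,\qquad
\Lambda=\begin{pmatrix}-\kappa&0\\ \kappa+1-\alpha&2-\kappa\end{pmatrix},\qquad
\mathbf k=\begin{pmatrix}\kappa\\ \alpha+1-2\kappa\end{pmatrix}.
\end{equation}
Introduce the variables
\[
Z=t^\mu\Big(\zeta+\mathbf k\frac{\dot u}t\Big),\quad U_0=t^{2+\mu}u,\quad U_1=t^{1+\mu}\dot u,\quad U_2=t^{2+\mu}w=U_0+t\beta(t)U_1 .
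\]
Let $\Theta:=\|Z\|+\|U_0\|+\|U_1\|+\|U_2\|$ and $\varrho:=t^\mu\|n\|+\Theta/t$. Since $q+\ddot u=-n-\frac\alpha t\dot u$, we obtain for large $t$
\begin{equation}\label{ZU}
\begin{aligned}
&t\dot Z=(\Lambda+\mu I)Z+O(\varrho),\\
&\dot U_0=tU_1+\frac{2+\mu}tU_0,\qquad \dot U_1=t\big(-\theta^2KU_2+O(\|Z\|+\varrho)\big).
\end{aligned}
\end{equation}
We claim that, for all large $T$ and all $t\ge T$,
\begin{equation}\label{cascade}
\Theta(t)\le C\Big(\Theta(T)+\max_{[T,t]}\varrho\Big),\qquad\text{with $C$ independent of $T$.}
\end{equation}
The eigenvalues of $\Lambda+\mu I$ are negative, so Lemma \ref{lem:lin} gives this bound for $\|Z\|$. For the other variables we distinguish two cases.

\textbf{Case I:} $\gamma=0$. Then $U_2=U_0+\beta_0U_1$, and $U=(U_0,U_1)$ satisfies
\begin{equation}\label{calA}
\dot U=t\big(\mathcal AU+O(\|Z\|+\varrho)\big),\qquad
\mathcal A=\begin{pmatrix}0&I\\-\theta^2K&-\theta^2\beta_0K\end{pmatrix}.
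\end{equation}
The spectrum of $\mathcal A$ consists of the roots $s$ of $s^2+\theta^2\sigma(1+\beta_0s)=0$, with $\sigma$ in the spectrum of $K$. By Lemma \ref{lem:quad} it lies in the open left half-plane. Lemma \ref{lem:lin} then gives \eqref{cascade}.

\textbf{Case II:} $\gamma>0$. For large $t$ we have $\gamma/2\le\beta(t)\le2\gamma$, and \eqref{ZU} yields
\[
\dot U_2=t^2\beta(t)\big(-\theta^2KU_2+O(\|Z\|+\varrho)\big),\qquad
\dot U_0=\frac1{\beta(t)}\big(-U_0+U_2+O(\varrho)\big).
\]
Apply Lemma \ref{lem:lin} first to $U_2$ and then to $U_0$. Since $U_1=(U_2-U_0)/(t\beta(t))$, we again obtain \eqref{cascade}.

By \eqref{smooth}, $\|\nabla\phi(y+w)\|\le\sqrt{2LF(y)}+L\|w\|$. As $\mu\le1$, this gives
\[
\varrho(t)\le C(1+\Gamma(t))+\frac Ct\max_{[t-\tau,t]}\Theta .
\]
Insert this in \eqref{cascade}, and fix $T$ so large that the resulting coefficient of $\max_{[T-\tau,t]}\Theta$ is at most $\frac12$. It follows that $\Theta(t)\le C(1+\Gamma(t))$. The left-hand side of the asserted inequality is at most $C\Theta(t)$.
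\end{proof}

\subsection{The tangential component}

The next inequality is what allows us to reach the exact value $L_*$. The term $\sin(\omega s)/\omega$ is extended to $\omega=0$ by continuity.

\begin{lemma}\label{lem:trig}
Let $\gamma>0$ and $0<L<L_*$. There exist $\ell>0$ and $c_0>0$ such that, for all $\omega\in\mathbb R$ and $s\in[0,\tau]$,
\[
N_L(\omega,s):=(\gamma-\ell)\cos\omega s-\Big(\frac1\omega+\ell\gamma\omega\Big)\sin\omega s+\frac{\ell\omega^2}L\ \ge\ 4c_0(1+\ell^2\omega^2).
\]
\end{lemma}

\begin{proof}
If $\tau=0$, take $\ell=\gamma/2$. Otherwise we may rescale so that $\tau=1<\gamma$, and by symmetry assume $\omega\ge0$. Put $X:=\tan\omega_*=\gamma\omega_*$ and
\[
\ell:=\frac{1+X^2-\gamma}{2+X^2}.
\]
Then $\ell>0$, because $\gamma/(1+X^2)=\sin(2\omega_*)/(2\omega_*)<1$. Moreover,
\begin{equation}\label{gl1}
\gamma-\ell-1>0 .
\end{equation}
Indeed, \eqref{gl1} is equivalent to $\frac{X(3+X^2)}{3+2X^2}-\arctan X>0$. This function of $X$ vanishes at $0$ and has derivative $\frac{X^4+2X^6}{(1+X^2)(3+2X^2)^2}$.

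Write $N:=N_{L_*}$. It suffices to prove $N\ge0$. Indeed, $N_L=N+\ell(L^{-1}-L_*^{-1})\omega^2$, and $N(0,s)\ge\gamma-\ell-1>0$, so the lemma then follows by continuity near $\omega=0$.

\textbf{Step 1:} $s=1$. From $\sin\omega_*=\gamma\omega_*\cos\omega_*$ and $L_*=\omega_*^2\cos\omega_*$ we compute
\begin{equation}\label{double}
N(\omega_*,1)=0,\qquad \frac{\omega_*}{\cos\omega_*}\,\partial_\omega N(\omega_*,1)=\gamma-(1+X^2)+\ell(2+X^2)=0 .
\end{equation}
Decompose $N(\omega,1)=(\gamma-\ell-1)\varphi_1+\varphi_2+\ell\gamma\varphi_3+\ell\omega^2/L_*$, where
\[
\varphi_1=\cos\omega,\qquad \varphi_2=\cos\omega-\frac{\sin\omega}\omega,\qquad\varphi_3=-\omega\sin\omega .
\]
We have $\varphi_j'=-\omega k_j$, with
\[
k_1=\frac{\sin\omega}\omega,\qquad
k_2=\Big(\frac1\omega-\frac1{\omega^3}\Big)\sin\omega+\frac{\cos\omega}{\omega^2}=\int_0^1\frac{1+r^2}2\cos(\omega r)\,dr,\qquad
k_3=k_1+\cos\omega .
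\]
Define
\[
D_j(\omega):=\varphi_j(\omega)-\varphi_j(\omega_*)+\frac{k_j(\omega_*)}2(\omega^2-\omega_*^2)=\int_{\omega_*}^\omega r\big(k_j(\omega_*)-k_j(r)\big)\,dr .
\]
Each $k_j$ decreases on $[0,\pi]$, so $D_j\ge0$ there.

Now let $\omega\ge\pi$. Then $k_1(\omega)\le1/\pi$ and $k_2(\omega)\le\omega^{-1}(1-\omega^{-2}+\omega^{-4})^{1/2}\le1/\pi$. On the other hand, $\omega_*<\pi/2$ gives
\[
k_1(\omega_*)\ge\frac2\pi,\qquad k_2(\omega_*)\ge\frac2\pi-\frac8{\pi^3}>\frac1\pi,\qquad k_3(\omega_*)\ge\frac2\pi .
\]
Hence $D_1$ and $D_2$ increase on $[\pi,\infty)$. On the same interval,
\[
D_3(\omega)=D_3(0)-\omega\sin\omega+\tfrac12k_3(\omega_*)\omega^2\ge-\omega+\omega^2/\pi\ge0 .
\]
Thus all $D_j$ are nonnegative. The difference between $N(\cdot,1)$ and $(\gamma-\ell-1)D_1+D_2+\ell\gamma D_3$ is affine in $\omega^2$. By \eqref{double} it has a double zero at $\omega_*$, so it vanishes identically. By \eqref{gl1}, $N(\omega,1)\ge0$.

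\textbf{Step 2:} $0\le s<1$. For $\omega>0$ write
\[
N(\omega,s)=\frac{\ell\omega^2}{L_*}-m(\omega)\cos\big(\vartheta(\omega)-\omega s\big),
\]
where $m\cos\vartheta=\ell-\gamma$, $m\sin\vartheta=1/\omega+\ell\gamma\omega$, $m>0$ and $\vartheta\in(\frac\pi2,\pi)$. If $\omega\le\vartheta(\omega)$, then $N(\omega,s)\ge N(\omega,1)\ge0$.

Otherwise there is $\omega_1\in(0,\omega)$ with $\vartheta(\omega_1)=\omega_1$, and Step 1 gives $m(\omega_1)/\omega_1^2\le\ell/L_*$. The function $m(\omega)/\omega^2$ is decreasing. Therefore $N(\omega,s)\ge\ell\omega^2/L_*-m(\omega)\ge0$.
\end{proof}

We remove the delay from \eqref{tang} by passing to a predicted velocity $v$. Set
\begin{equation}\label{vdef}
J(t):=\int\!\!\int_{t-s}^tg(t')\,dt'\,d\nu(s),\qquad v:=\dot z-J,\qquad\text{so that}\qquad \dot v=-\frac\alpha t\dot z-g+d .
\end{equation}
The next lemma constructs a substitute for the potential energy that is adapted to $v$.

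\begin{lemma}\label{lem:diss}
Suppose that Assumption 2.1(ii) holds. There exist $\ell\ge0$, nonnegative $C^1$ functions $\Psi$ and $R$, and a nonnegative continuous function $G$ such that, for all large $t$,
\begin{align}
&\dot\Psi+\dot R\le\ip gv-G+C\big(t^{-2}\|v\|^2+\|d\|^2\big),\label{Da}\\
&\|J\|^2\le CR,\qquad R\le CG,\label{Db}\\
&\Psi+\ell\dot\Psi\le\ip gz+C\big(G+\sqrt G\,\|v\|+t^{-2}\|v\|^2\big),\label{Dc}\\
&F(y)+F(z)\le C\big(\Psi+R+\|v\|^2\big).\label{Dd}
\end{align}
\end{lemma}

\begin{proof}
Convexity gives $F(y)\le\ip gy$. Together with the descent lemma, this implies
\begin{equation}\label{gz}
0\le F(z)\le\ip gz+\frac L2\beta(t)^2\|\dot z\|^2 .
\end{equation}
If $\gamma=0$, then $\tau=0$, $J=0$ and $v=\dot z$. Take $\Psi=F(z)$, $\ell=0$ and $R=G=0$. Then \eqref{Da} follows from the monotonicity of $\nabla F$, \eqref{Dc} from \eqref{gz}, and \eqref{Dd} from \eqref{smooth}.

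Now let $\gamma>0$, and take $\ell$ and $c_0$ from Lemma \ref{lem:trig}. The assertions concern only large $t$. We may therefore multiply $z$ by a smooth cutoff and assume that $z$, $y$ and $g$ vanish on $(-\infty,t_0+1]$. Equation \eqref{tang} remains valid for large $t$. For functions vanishing on this half-line, put
\[
\tilde\varphi(t):=\frac1\ell\int_0^\infty e^{-s/\ell}\varphi(t-s)\,ds,\qquad\text{so that}\qquad\ell\dot{\tilde\varphi}=\varphi-\tilde\varphi .
\]

\textbf{Step 1:} the function $\Psi$. Let $\psi:=F(y)-\frac1{2L}\|g\|^2\ge0$ and $\Psi:=\tilde\psi$. Inequality \eqref{interp} can be rewritten as
\[
\psi(t')\ge\psi(t)+\Big\langle g(t),\,y(t')-y(t)-\tfrac1L\big(g(t')-g(t)\big)\Big\rangle .
\]
Averaging over $t'=t-s$ with the weight $\ell^{-1}e^{-s/\ell}$ gives
\begin{equation}\label{ZF}
\dot\Psi\le\ip g{\dot{\tilde y}-L^{-1}\dot{\tilde g}} .
\end{equation}
Define $r$ by
\begin{equation}\label{rdef}
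\dot{\tilde y}=v+\ell\tilde g+\tilde J-\gamma\D\tilde g+r .
\end{equation}
Apply $1+\ell\frac d{dt}$ to this identity. Using \eqref{tang}, \eqref{vdef} and $\dot y=(1+\dot\beta)\dot z+\beta\ddot z$, we find for large $t$
\begin{equation}\label{req}
r+\ell\dot r=r_0:=\Big(\dot\beta+\frac{\alpha(\ell-\beta)}t\Big)\dot z-\frac{\beta_0}t\D g+(\beta-\ell)d .
\end{equation}
Now \eqref{ZF} reads
\begin{equation}\label{Psidot}
\dot\Psi\le\ip gv+\ip gr-\ip g{\mathcal Hg},\qquad
\mathcal Hg:=\gamma\D\tilde g-\tilde J-\ell\tilde g+\frac{g-\tilde g}{\ell L}.
\end{equation}

\textbf{Step 2:} positivity of $\mathcal H$. The operator $\mathcal H$ is convolution with a real measure $\mathfrak h$ on $[0,\infty)$ such that $\int e^{s/(2\ell)}d|\mathfrak h|(s)<\infty$. Its Laplace transform is
\[
H(\varsigma)=\frac1{1+\ell\varsigma}\int\Big(\gamma e^{-s\varsigma}-\frac{1-e^{-s\varsigma}}\varsigma-\ell+\frac\varsigma L\Big)d\nu(s).
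\]
A direct computation gives $(1+\ell^2\omega^2)\re H(i\omega)=\int N_L(\omega,s)\,d\nu(s)$. Hence $\re H(i\omega)\ge4c_0$ by Lemma \ref{lem:trig}.

We also have $|H(i\omega-\delta)-H(i\omega)|\le\int(e^{\delta s}-1)\,d|\mathfrak h|(s)$, which tends to $0$ with $\delta$. After decreasing $c_0$, we can thus fix $\delta\in(0,\frac1{2\ell}]$ such that $\re H(i\omega-\delta)\ge4c_0$ for all $\omega$. Apply Plancherel's theorem to $s\mapsto e^{\delta s}g(s)\mathbf 1_{s\le t}$. Since $\mathcal Hg(s)$ depends only on the values of $g$ up to time $s$, we get
\begin{equation}\label{Vdef}
V(t):=\int_{-\infty}^te^{-2\delta(t-s)}\big(\ip g{\mathcal Hg}-3c_0\|g\|^2\big)ds\ \ge\ c_0\int_{-\infty}^te^{-2\delta(t-s)}\|g\|^2ds .
\end{equation}
By Jensen's inequality and $2\delta\le1/\ell$, it follows that
\begin{equation}\label{byV}
\int_{t-\tau}^t\|g\|^2+\widetilde{\|g\|^2}+\|J\|^2+\|\tilde g\|^2+\|\D\tilde g\|^2+\|\tilde J\|^2\le CV .
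\end{equation}

\textbf{Step 3:} the functions $R$ and $G$. Put
\[
R:=V+c_0\int\!\!\int_{t-s}^t\|g(t')\|^2dt'\,d\nu(s)+\frac\ell{c_0}\|r\|^2 .
\]
We have $\dot V=-2\delta V+\ip g{\mathcal Hg}-3c_0\|g\|^2$. The derivative of the double integral is at most $\|g\|^2-\|\D g\|^2$. Furthermore,
\[
\ell\frac d{dt}\|r\|^2\le-\|r\|^2+\|r_0\|^2,\qquad \ip gr\le c_0\|g\|^2+\frac1{4c_0}\|r\|^2 .
\]
Combining these relations with \eqref{Psidot} gives
\[
\dot\Psi+\dot R\le\ip gv-2\delta V-c_0\|g\|^2-c_0\|\D g\|^2-\frac3{4c_0}\|r\|^2+\frac1{c_0}\|r_0\|^2 .
\]
By \eqref{req} and \eqref{byV}, $\|r_0\|^2\le Ct^{-2}(\|v\|^2+V+\|\D g\|^2)+C\|d\|^2$ and $R\le C(V+\|r\|^2)$. Hence \eqref{Da} and \eqref{Db} hold for large $t$ with $G:=c_1(R+\|g\|^2)$, where $c_1>0$ is small.

Next, $\Psi+\ell\dot\Psi=\psi\le\ip gy=\ip gz+\beta\ip g{v+J}$, which gives \eqref{Dc}.

Finally, convexity and \eqref{byV} give $F(\tilde y)\le\Psi+\frac1{2L}\widetilde{\|g\|^2}\le\Psi+CR$. By \eqref{rdef} and \eqref{byV}, both $y-\tilde y=\ell\dot{\tilde y}$ and $y-z=\beta(v+J)$ have squared norm at most $C(\|v\|^2+R)$. Thus \eqref{Dd} follows from \eqref{smooth}.
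\end{proof}

\subsection{Fast convergence rates and convergence of the trajectory}

\begin{theorem}\label{thm:main}
Suppose that Assumption 2.1 holds, and let $\mu\in(0,1]$ satisfy $\mu<1/\theta-2$. Then, for every probability measure $\nu$ on $[0,\tau]$, every solution of \eqref{sys} has the following properties as $t\to+\infty$.

\medskip\noindent\textbf{(Pointwise estimates)}
\[
\begin{cases}
|f(x(t))-f^*|+|f(\hat x(t))-f^*|=o(1/t^2),\\
\|Ax(t)-b\|+\|A\hat x(t)-b\|=\mathcal O(1/t^{2+\mu}),\\
\|(\dot x(t),\dot\lambda(t))\|=o(1/t).
\end{cases}
\]
\textbf{(Convergence of the trajectory)} If $c=0$, then $x(t)$ converges weakly to a point of $\mathcal S$. If $c>0$, then $x(t)$ converges strongly to the element of minimum norm of $\mathcal S$. In both cases $\lambda(t)$ converges strongly to some $\lambda_\infty$ with $\nabla f(x^*)+B\lambda_\infty=0$.
\end{theorem}

\begin{proof}
Let $a:=2\alpha/3$, so that $2<a<\alpha-1$. With the functions of Lemma \ref{lem:diss}, define
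\begin{align*}
&W:=\Psi+R+\tfrac12\|v\|^2,&&Y:=t\ip zv+\tfrac{\alpha-1}2\|z\|^2,\\
&E:=t^2W+a\ell t\Psi+aY+\tfrac c2\|z\|^2,&&E_c:=E+c\ip{x^*}z .
\end{align*}
Note that $\frac{t^2}2\|v\|^2+aY=\frac12\|tv+az\|^2+\frac{\alpha(\alpha-3)}9\|z\|^2$. Together with \eqref{Db} and \eqref{Dd}, this gives for large $t$
\begin{equation}\label{equiv}
C^{-1}E\le t^2W+\|z\|^2\le CE,\qquad F(y)+F(z)+\|\dot z\|^2\le CW .
\end{equation}
From \eqref{vdef} and \eqref{Da} we obtain
\begin{align}
&\dot W\le-\frac\alpha t\ip{\dot z}v-G+\ip dv+C\big(t^{-2}\|v\|^2+\|d\|^2\big),\label{Wdot}\\
&\dot Y=t\ip{\dot z}v-t\ip gz+t\ip dz-\ip zJ.\label{Ydot}
\end{align}
Use \eqref{Dc} to bound $\ell\dot\Psi$, and recall that $\dot z=v+J$ with $\|J\|\le C\sqrt G$. The terms $\ip gz$ cancel, and
\begin{align*}
\frac d{dt}\big(t^2W+a\ell t\Psi+aY\big)\le{}&-\big((a-2)t-a\ell\big)\Psi-(\alpha-1-a)t\|v\|^2-t^2G+t\ip d{tv+az}\\
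&+C\big(tG+t\sqrt G\,\|v\|+\|v\|^2+\sqrt G\,\|z\|+t^2\|d\|^2\big).
\end{align*}
By the definition of $d$,
\begin{align*}
t\ip d{tv+az}={}&t\ip e{tv+az}-c\frac d{dt}\Big(\tfrac12\|z\|^2+\ip{x^*}z\Big)\\
&+c\ip{z+x^*}J-\frac{ac}t\big(\|z\|^2+\ip{x^*}z\big).
\end{align*}
Young's inequality absorbs the terms containing $\sqrt G$. Hence there are $c_2>0$ and $T$ such that, for $t\ge T$,
\[
\dot E_c\le-c_2(tW+t^2G)-\frac{ac}t\big(\|z\|^2+\ip{x^*}z\big)+C\Big(\frac{1+\|z\|^2}{t^2}+t^2\|e\|^2+t\|e\|\sqrt E\Big).
\]
Let $M(t):=1+\max_{[T,t]}E$. By \eqref{equiv}, $\Gamma\le C\sqrt M$. Lemma \ref{lem:normal} and \eqref{tang} then give $\|e(t)\|\le Ct^{-2-\mu}\sqrt{M(t)}$. Therefore
\begin{equation}\label{key}
\dot E_c\le-c_2(tW+t^2G)-\frac{ac}t\big(\|z\|^2+\ip{x^*}z\big)+\frac{CM(t)}{t^{1+\mu}} .
\end{equation}

\textbf{Case I:} $c=0$. Integrating \eqref{key} and applying Gr\"onwall's inequality shows that $M$ is bounded and that $\int_T^\infty(tW+t^2G)\,dt<\infty$. By \eqref{Wdot},
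\[
\frac d{dt}(t^2W)\le C\big(tW+t\|e\|+t^2\|e\|^2\big),
\]
and the right-hand side is integrable. So $t^2W$ has a limit. This limit is $0$, because $tW$ is integrable.

By \eqref{Ydot} and \eqref{gz}, $\dot Y\le C(tW+t\|e\|+\sqrt G)$. This bound is integrable too, since $2\sqrt G\le t^2G+t^{-2}$. As $Y$ is bounded, it converges. Since $tv\to0$ and, by Lemma \ref{lem:normal}, $u\to0$, the limit of $\|x(t)-x^*\|$ exists. Here $x^*\in\mathcal S$ was arbitrary.

\textbf{Case II:} $c>0$. We first show that, for every $k>0$,
\begin{equation}\label{sel}
\liminf_{t\to\infty}\big(kE(t)+\ip{x^*}{z(t)}\big)\ge0 .
\end{equation}
Suppose that the expression is at most $-\varepsilon<0$ along a sequence $t_j\to\infty$. By \eqref{equiv}, $E\ge C^{-1}(t^2F(z)+\|z\|^2)$, so $z(t_j)$ is bounded and $F(z(t_j))\to0$. A weak cluster point $\xi$ of $z(t_j)$ then satisfies $x^*+\xi\in\mathcal S$ and $\ip{x^*}\xi\le-\varepsilon$. This is impossible, because $x^*$ is the projection of $0$ onto $\mathcal S$.

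By \eqref{equiv}, there is $\epsilon\in(0,1)$ with $c_2t^2W+ac\|z\|^2\ge2\epsilon E$. Then \eqref{key} and \eqref{sel} give
\[
\dot E_c+\frac\epsilon tE_c\le-\frac1t\big(\epsilon E+(a-\epsilon)c\ip{x^*}z\big)+\frac{CM(t)}{t^{1+\mu}}\le\frac{o(1)}t+\frac{CM(t)}{t^{1+\mu}} .
\]
Multiply by $t^\epsilon$ and integrate. Since $\frac12E\le E_c+o(1)$ by \eqref{sel}, we get
\[
E(t)\le o(1)+C\int_T^t\Big(\frac st\Big)^\epsilon\frac{M(s)}{s^{1+\mu}}\,ds .
\]
Gr\"onwall's inequality shows that $M$ is bounded. Dominated convergence then gives $E(t)\to0$. In particular, $t^2W\to0$ and $z\to0$.

\medskip
In both cases $\Gamma$ is bounded, and $F(y)+F(z)+\|\dot z\|^2=o(t^{-2})$. Lemma \ref{lem:normal} gives
\[
\|u\|+\|w\|=\mathcal O(t^{-2-\mu}),\qquad \|\dot u\|+\|\dot p\|=\mathcal O(t^{-1-\mu}),\qquad \|p\|=\mathcal O(t^{-\mu}).
\]
This proves the estimates for the feasibility violation and for $\dot x$. By \eqref{smooth},
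\[
|f(\hat x)-f^*|\le2F(y)+L\|w\|^2+\|\nabla f(x^*)\|\,\|w\|=o(t^{-2}),
\]
and the same argument applies to $x$.

If $c>0$, then $x-x^*=z+u\to0$. If $c=0$, the estimates show that every weak cluster point of $x(t)$ belongs to $\mathcal S$, and Lemma \ref{lem:opial} gives weak convergence.

It remains to treat $\lambda$. Write $\lambda=\lambda_1+\lambda_2$ with $\lambda_1\in\operatorname{ran}A$ and $\lambda_2\perp\operatorname{ran}A$. Then $\ddot\lambda_2+\frac\alpha t\dot\lambda_2=0$, so $\dot\lambda_2=\mathcal O(t^{-\alpha})$ and $\lambda_2$ converges. Moreover,
\[
\lambda_1=AK^{-1}B\lambda_1=AK^{-1}\big(p-\nabla f(x^*)-B\lambda_2\big).
\]
The assertions about $\lambda$ now follow from the bounds on $p$ and $\dot p$.
\end{proof}

\begin{remark}
For $\tau=0$ and $B=A^*$, the rates of \cite{LHX} allow a time scaling and do not require a closed range, so Theorem \ref{thm:main} does not contain them. For related systems without delay or mismatch, the coefficient $c/t^2$ is already known to give little-$o$ rates together with strong convergence \cite{LX2}. Theorem \ref{thm:main} shows that such conclusions persist on the whole region of Assumption 2.1. For fixed $\theta$, this region does not depend on $\alpha$, $\rho$ or $c$.
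\end{remark}

\section{Sharpness of the thresholds}\label{sec:sharp}

\subsection{The delay threshold}

\begin{theorem}\label{thm:delay}
Let $\tau>0$, let $\nu$ be the Dirac measure at $\tau$, and let $L>L_*$. Suppose that $\ker A$ contains a unit vector $\xi$. Then there is $h\in(0,L]$ with the following property. For $f(x)=\frac h2\ip\xi x^2$ and every sufficiently large $t_0$, some solution of \eqref{sys} satisfies
\[
\limsup_{t\to\infty}\frac1t\log\big(f(\hat x(t))-f^*\big)>0 .
\]
\end{theorem}

\begin{proof}
Here $f^*=0$. Since $B$ takes values in $\N$, the scalar function $z:=\ip\xi x$ satisfies
\begin{equation}\label{scalar}
\ddot z+\frac\alpha t\dot z+\frac c{t^2}z+h\,y(t-\tau)=0,\qquad y=z+\beta(t)\dot z .
\end{equation}
The limit equation as $t\to\infty$ has the characteristic equation
\begin{equation}\label{char}
s^2+h(1+\gamma s)e^{-\tau s}=0 .
\end{equation}
We first find $h\in(0,L]$ for which \eqref{char} has a root with positive real part.

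\textbf{Case I:} $\gamma>\tau$. For $h=L_*$, the number $s=i\omega_*$ is a root. Write \eqref{char} as $h=-s^2e^{\tau s}/(1+\gamma s)$. At this root,
\[
\re\frac{d\log h}{ds}=\re\Big(\frac2s+\tau-\frac\gamma{1+\gamma s}\Big)=\tau-\frac{\sin(2\omega_*\tau)}{2\omega_*}>0 .
\]
By the inverse function theorem, the root moves into the right half-plane when $h$ increases slightly beyond $L_*$.

\textbf{Case II:} $\gamma\le\tau$. Let $\chi(s):=\tau s-\log(1+\gamma s)$. For small $h>0$, the equation $se^{\chi(s)/2}=i\sqrt h$ has a solution $s=i\sqrt h\,(1+o(1))$, and this is a root of \eqref{char}. Write $\arg s=\frac\pi2-\vartheta$, where $\vartheta\to0$ as $h\to0$. Then
\[
2\vartheta=\im\chi(s)=(\tau-\gamma)|s|\cos\vartheta+\frac{\gamma^2}2|s|^2\sin2\vartheta+\frac{\gamma^3}3|s|^3\cos3\vartheta+\mathcal O(|s|^4).
\]
The second term is $o(|\vartheta|)$. The sum of the other terms is positive for small $h$, whether $\gamma<\tau$ or $\gamma=\tau$. Hence $\vartheta>0$, that is, $\re s>0$.

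Fix such an $h$. Let $\mathcal T$ be the time-$\tau$ map of the limit equation on $C^1[-\tau,0]$. It maps boundedly into $C^2[-\tau,0]$, so it is compact. It has the eigenvalue $e^{s\tau}$, whose modulus exceeds $1$. The time-$\tau$ map of \eqref{scalar} starting at $t$ differs from $\mathcal T$ by $\mathcal O(1/t)$ in operator norm.

For large $t_0$, Lemma \ref{lem:cone} thus provides a solution for which $|z|+|\dot z|$ grows exponentially along a sequence of times. If $|y(t)|\le e^{o(t)}$, then \eqref{scalar}, read as an inhomogeneous Euler equation, would give $|z|+|\dot z|\le e^{o(t)}$. This is a contradiction. Since $f(\hat x)=\frac h2y^2$, the theorem follows.
\end{proof}

\begin{remark}
By Theorems \ref{thm:main} and \ref{thm:delay}, the delay threshold for all smooth convex functions on a Hilbert space equals the threshold for one-dimensional quadratics. Such an equality is not automatic. For example, the heavy ball method can be stable on all quadratics of a class and still cycle on a strongly convex function of that class \cite{LRP}.
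\end{remark}

\subsection{The mismatch threshold}

\begin{theorem}\label{thm:mismatch}
Let $\tau=0$, let $A$ have finite rank, and suppose that $\Delta(\sigma)<0$ for an eigenvalue $\sigma$ of $K$. Then, for every convex $f$ with Lipschitz gradient and $\mathcal S\ne\emptyset$, and for every $t_0>0$, there is a nonempty open set of initial data for which
\[
\limsup_{t\to\infty}\frac1{t^2}\log\|A\hat x(t)-b\|>0 .
\]
\end{theorem}

\begin{proof}
Equations \eqref{tang}, \eqref{normal} and \eqref{slow} do not use Assumption 2.1. For large $t$, introduce a new time $s$ and a state $X=(X_1,X_2)$ by
\begin{align*}
&\gamma=0:&&s=t^2/2,&&X_1=(u,\dot u/t),&&X_2=(\zeta/t^2,z,\dot z);\\
&\gamma>0:&&s=t^3/3,&&X_1=w,&&X_2=(\zeta/t^2,z,\dot z,u).
\end{align*}
In both cases $\|y\|+\|w\|\le C\|X\|$ and $\|n\|\le C(1+\|X\|)$. Substituting $q=\theta^2t^2Kw-\eta$ into the three equations gives
\[
\frac{dX}{ds}=\mathcal A_0X+\mathcal O\Big(\frac{1+\|X\|}t\Big),\qquad
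\mathcal A_0=\begin{pmatrix}\mathcal A_1&\mathcal A_2\\0&0\end{pmatrix},
\]
with constants independent of the trajectory. If $\gamma=0$, then $\mathcal A_1$ is the operator $\mathcal A$ of \eqref{calA} and $\mathcal A_2X_2=(0,\eta/t^2)$. If $\gamma>0$, then $\mathcal A_1=-\gamma\theta^2K$ and $\mathcal A_2X_2=\gamma\eta/t^2$.

The operator $\mathcal A_0$ has finite rank. It has an eigenvalue with positive real part, by hypothesis if $\gamma>0$ and by Lemma \ref{lem:quad} if $\gamma=0$. Gr\"onwall's inequality gives
\[
\|X(s+1)-e^{\mathcal A_0}X(s)\|\le\frac Ct\big(1+\|X(s)\|\big).
\]
Apply Lemma \ref{lem:cone} to $\mathcal T=e^{\mathcal A_0}$, and fix a large time $T$. Every solution with $X\in\mathcal C$ at time $T$ then satisfies $\limsup t^{-2}\log\|X\|>0$.

Such solutions exist. The subspace $\mathcal E_+$ of Lemma \ref{lem:cone} lies in the range of $\mathcal A_0$, so $X_2=0$ on it. At time $T$, choose $x$ and $\dot x$ so that $(X_1,0)$ is a large multiple of a nonzero vector of $\mathcal E_+$, so that $z=\dot z=0$, and so that $u=0$ if $\gamma>0$. Choose $\lambda=0$ and $\dot\lambda=\theta TAw$. Then $\zeta=(\nabla f(x^*),-\nabla f(x^*))$ does not depend on the multiple, so $X\in\mathcal C$ when the multiple is large enough. The set $\mathcal C$ is open, and the flow from $t_0$ to $T$ is a homeomorphism. We thus obtain a nonempty open set of initial data.

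Suppose that $\|A\hat x-b\|\le e^{o(t^2)}$ along one of these solutions. Then $\|w\|\le e^{o(t^2)}$, since $A$ has finite rank. By \eqref{slow}, $\|t\dot\zeta\|\le C(\|\zeta\|+t^2\|w\|)$, so the same bound holds for $\zeta$ and $q$. The first equation of \eqref{sys} and Gr\"onwall's inequality extend it to $x$ and $\dot x$. Thus $\|X\|\le e^{o(t^2)}$, a contradiction.
\end{proof}

\begin{remark}
Neither strong convexity of $f$ nor large values of $\alpha$, $\rho$ or $c$ prevent this divergence. For $f=0$ the delay plays no role, so the spectral condition is sharp for every $\tau$ and $\nu$. The undamped system with the exact adjoint has $\Delta=0$ on the spectrum of $K$, so it lies on the threshold.
\end{remark}

\section{Examples}\label{sec:ex}
The thresholds are explicit, so we illustrate them by direct computation.

\subsection{The best damping for a given delay}
Let $0<\tau<\gamma$ and put $s=\omega_*\tau\in(0,\frac\pi2)$. Then $\gamma/\tau=\tan s/s$ and $L_*\tau^2=s^2\cos s$. The latter is largest when $s\tan s=2$, which gives
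\[
\gamma\approx1.725\,\tau,\qquad L_*\approx0.550/\tau^2 .
\]
So some choice of $\gamma$ satisfies Assumption 2.1(ii) exactly when $\tau\sqrt L<0.741\ldots$. A longer delay can be handled by multiplying $f$ by a small constant.

The choice $\gamma=\tau$ looks natural, since $x(t-\tau)+\tau\dot x(t-\tau)$ is the first-order prediction of $x(t)$. By Theorem \ref{thm:delay}, it admits divergent examples for every $L>0$.

\subsection{A rotated adjoint}
Let $A(x_1,x_2,x_3)=(x_1,x_2)$ and $B=A^*R_\vartheta$, where $R_\vartheta$ is the rotation of the plane by an angle $\vartheta$ with $0<|\vartheta|<\frac\pi2$. Let $\tau=0$. The eigenvalues of $K$ are $e^{\pm i\vartheta}$.

If $\gamma>0$, Theorem \ref{thm:main} applies for every such angle. If $\gamma=0$, it applies when $\theta\beta_0>|\sin\vartheta|/\sqrt{\cos\vartheta}$, and Theorem \ref{thm:mismatch} applies under the reverse strict inequality. In particular, the undamped system has divergent trajectories however small $\vartheta$ is.

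\subsection{Directed networks}
Consider $m$ agents on a strongly connected digraph with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is $(\mathsf Lx)_i=\sum_ja_{ij}(x_i-x_j)$. Let $\boldsymbol\pi$ be the positive probability vector with $\boldsymbol\pi^T\mathsf L=0$. It is uniform exactly when the graph is weight-balanced.

Agent $i$ holds a convex function $f_i$ on $\mathbb R^k$ with $L$-Lipschitz gradient, and runs
\begin{equation}\label{net}
\begin{cases}
\ddot x_i+\dfrac\alpha t\dot x_i+\D[\nabla f_i(\hat x_i)]+\lambda_i+\theta t\dot\lambda_i=0,\\[2mm]
\ddot\lambda_i+\dfrac\alpha t\dot\lambda_i=\big(\mathsf L(\hat x+\theta t\dot{\hat x})\big)_i,\qquad\lambda_i(t_0)=\dot\lambda_i(t_0)=0 .
\end{cases}
\end{equation}
Each agent broadcasts a single vector, and information travels only along the links.

\begin{corollary}\label{cor:graph}
Let $\gamma>0$ and $L<L_*$, and suppose that $\bar f:=\sum_i\pi_if_i$ has a minimizer. Then, along every solution of \eqref{net}, all $x_i(t)$ converge to a common minimizer of $\bar f$, and
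\[
\bar f(x_i(t))-\min\bar f=o(1/t^2),\qquad\|x_i(t)-x_j(t)\|=o(1/t^2)\qquad\text{for all }i,j .
\]
\end{corollary}

\begin{proof}
Give $\mathcal X=(\mathbb R^k)^m$ the inner product $\sum_i\pi_i\ip{x_i}{x_i'}$. The function $f(x)=\sum_i\pi_if_i(x_i)$ then has the $L$-Lipschitz gradient $(\nabla f_i(x_i))_i$. The kernel of $\mathsf L$ is the consensus subspace, and its orthogonal complement $\N=\{x:\sum_i\pi_ix_i=0\}$ contains the range of $\mathsf L$.

Thus \eqref{net} is \eqref{sys} with $\mathcal Y=\N$, $A=\mathsf L$, $b=0$, $B$ the identity of $\N$, and $\rho=c=0$. By strong connectivity, the spectrum of $K$ consists of the nonzero eigenvalues of $\mathsf L$. These have positive real parts by Gershgorin's theorem, so Theorem \ref{thm:main} applies. The estimate for $\bar f(x_i)$ follows because each $f_j$ is Lipschitz on bounded sets.
\end{proof}

For $\tau=0$, the corollary requires no knowledge of the graph or of $L$. For $\gamma=\tau=0$, the graph does matter. On the directed cycle with $m\ge3$ nodes and unit weights, the eigenvalues of $K$ are $1-e^{2\pi ij/m}$ for $1\le j<m$. Assumption 2.1(i) then becomes
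\[
\theta\beta_0>\frac1{\sqrt2}\cot\frac\pi m .
\]
No vanishing damping $\beta_0/t$ meets this condition for all directed cycles.

\section{Conclusion}\label{sec:concl}
For the system of \cite{LHX} with unit time scaling and a smooth convex objective, we have identified the delay margin and the mismatch margin created by implicit Hessian damping. Strictly inside the thresholds \eqref{Lstar} and \eqref{Delta}, the rate $o(1/t^2)$ and the convergence of the trajectory are preserved. Strictly outside them there are divergent trajectories, under the hypotheses of Theorems \ref{thm:delay} and \ref{thm:mismatch}.

The results are asymptotic and concern continuous time. They do not cover the equality cases, operators without closed range, or delays that vary with time or between agents.

\appendix
\section{Well-posedness of the Cauchy problem}\label{app:wp}

\begin{theorem}
Let $x|_{[t_0-\tau,t_0]}$ be a given $C^1$ function; if $\tau=0$, let $x(t_0)$ and $\dot x(t_0)$ be given. Let $\lambda(t_0)$ and $\dot\lambda(t_0)$ be given as well. Then \eqref{sys} has a unique solution with $x\in C^1[t_0-\tau,\infty)$ and $(x,\lambda)\in C^2[t_0,\infty)$. If $\tau=0$, the flow between any two times is a homeomorphism.
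\end{theorem}

\begin{proof}
Eliminate $\ddot x$ from the second equation by means of the first. For $\mathbf X=(x,\dot x,\lambda,\dot\lambda)$ this gives $\dot{\mathbf X}(t)=\Phi[\mathbf X](t)$, where $\Phi$ maps continuous functions to continuous functions. For two functions with the given initial data,
\[
\|\Phi[\mathbf X](t)-\Phi[\mathbf X'](t)\|\le k(t)\max_{[t_0,t]}\|\mathbf X-\mathbf X'\|
\]
with $k$ continuous. Picard's iteration therefore converges on every compact interval, and its fixed point is unique. If $\tau=0$, the same argument applies backward in time, and Gr\"onwall's inequality gives continuous dependence on the data.
\end{proof}

\section{Some auxiliary results}

\begin{lemma}\label{lem:lin}
Let $\mathcal A$ be a bounded operator on a Hilbert space, with spectrum in the open left half-plane. There is $C$, depending only on $\mathcal A$, with the following property. If $\dot X=k(t)(\mathcal AX+\varphi(t))$ on $[T,t]$, where $k>0$ and $\varphi$ are continuous, then $\|X(t)\|\le C(\|X(T)\|+\max_{[T,t]}\|\varphi\|)$.
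\end{lemma}

\begin{proof}
Since $\mathcal A$ is bounded, $\|e^{s\mathcal A}\|\le C'e^{-\delta s}$ for $s\ge0$ and some $C',\delta>0$. Apply the variation of constants formula in the time $s=\int k$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $k\in\mathbb C$, $\beta_0\ge0$ and $D:=\beta_0^2|k|^2\re k-(\im k)^2$. If $D>0$, both roots of $s^2+\beta_0ks+k$ have negative real part. If $D<0$, one root has positive real part.
\end{lemma}

\begin{proof}
The roots satisfy $s_1+s_2=-\beta_0k$ and $s_1s_2=k$. Expanding in real and imaginary parts gives
\[
D=\re(s_1+s_2)\,\re\big((s_1+s_2)\overline{s_1s_2}\big)-(\im s_1s_2)^2=\re s_1\,\re s_2\,|s_1+\bar s_2|^2 .
\]
If $D<0$, the two real parts have opposite signs. If $D>0$, they have the same sign, and their sum $-\beta_0\re k$ is negative.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\mathcal T$ be a bounded operator on a Banach space $\mathcal E$, with at most countable spectrum and spectral radius greater than $1$. There exist $r>1$, $\varepsilon>0$, an open set $\mathcal C$, and a nonzero spectral subspace $\mathcal E_+$ belonging to spectral values of modulus greater than $1$, such that:
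\begin{itemize}
\item[(i)] if $X_+\in\mathcal E_+\setminus\{0\}$ and $X'\in\mathcal E$, then $kX_++X'\in\mathcal C$ for all large $k$;
\item[(ii)] if $X_0\in\mathcal C$ and $\|X_{j+1}-\mathcal TX_j\|\le\varepsilon(1+\|X_j\|)$ for all $j$, then $\inf_jr^{-j}\|X_j\|>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Split the spectrum by a circle that misses it and whose radius lies between $1$ and the spectral radius. This gives an invariant decomposition $\mathcal E=\mathcal E_+\oplus\mathcal E_-$. There are an equivalent norm $|X|=\max\{|X_+|,|X_-|\}$ and numbers $1<r_-<r_+$ such that $|\mathcal TX_+|\ge r_+|X_+|$ and $|\mathcal TX_-|\le r_-|X_-|$.

Let $\mathcal C:=\{X:|X_+|>\max\{1,|X_-|\}\}$. Then (i) is clear. For small $\varepsilon$ and $X_j\in\mathcal C$, the error in (ii) is at most $\frac13(r_+-r_-)|X_{j,+}|$ in the new norm. Hence $X_{j+1}\in\mathcal C$ and $|X_{j+1,+}|\ge r_-|X_{j,+}|$. Take $r=r_-$.
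\end{proof}

\begin{lemma}[Opial \cite{Op}]\label{lem:opial}
Let $\mathcal S$ be a nonempty subset of a Hilbert space. Suppose that $\lim_{t\to\infty}\|x(t)-x^*\|$ exists for every $x^*\in\mathcal S$, and that every weak sequential cluster point of $x(t)$ belongs to $\mathcal S$. Then $x(t)$ converges weakly to a point of $\mathcal S$.
\end{lemma}

\end{document}
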